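# A short proof of the relative entropy bound for compressed encryption with partial unitary sensing matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing (CS) can serve as a cipher when a secret keystream is embedded in a partial unitary sensing matrix. For such a cipher, Yu bounded the relative entropy between the ciphertexts of two sparse plaintexts of equal energy, assuming a uniformly random keystream, Gaussian noise, and a Gaussian model of the ciphertext. In this paper, we prove the same bound in the same model from one variance computation and the power series of the exponential function. The proof needs neither eigenvalue interlacing nor a trace inequality, and it requires only an upper bound on the plaintext energy. One more line bounds the Hellinger distance, with an exponent $M/2$ for ciphertext length $M$. Yu's Hellinger bound is printed with the exponent $M/4$. We show by examples with 2-sparse plaintexts that the printed bound is false in its stated generality and that $M/2$ is attained.

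**Keywords:** Compressed encryption, Hellinger distance, Indistinguishability, Rayleigh quotient, Relative entropy

## 1 Introduction

Compressed sensing (CS) acquires a sparse signal through a small number of linear measurements. When the sensing matrix is secret, these measurements can be treated as a ciphertext [1]. Yu [2] proposed a *CS-based cryptosystem* whose sensing matrix consists of two public unitary matrices, a secret diagonal matrix of signs between them, and a public subsampling operator.

The main security theorem for this cryptosystem, Theorem 1 of [2], bounds the *relative entropy* between Gaussian models of two ciphertexts. It thereby limits an adversary's ability to tell which of two plaintexts was encrypted. Its proof studies the ordered eigenvalues of each covariance matrix separately and then recombines the two spectra.

In this paper, we avoid the separate spectra. The variance of a ciphertext in any unit direction lies between $\sigma^2$ and $\tau\sigma^2$, where $\sigma^2$ is the noise variance and $\tau$ is explicit. The relative entropy is a sum of $M$ terms, each determined by a ratio of two such variances. Bounding each term gives the theorem with its exact constant. The same ratios determine the *Hellinger* distance, which lets us correct Theorem 2 of [2].

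Section 2 discusses earlier work, and Section 3 fixes the model. The bounds are stated in Section 4 and illustrated in Section 5, and Section 6 concludes. The Appendices contain the complete proofs.

## 2 Background

### 2.1 Notations

Matrices and vectors are real and written in boldface, with indices starting from $0$. We write $|\mathbf U|$ for the determinant, $\mathrm{tr}(\mathbf U)$ for the trace, and $\mu(\mathbf U)=\max_{k,t}|\mathbf U(k,t)|$. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are $\mathbf e_k$, and logarithms are natural.

For $N=2^n\ge4$, let $\mathbf W$ be the Walsh-Hadamard matrix. Let $\mathbf H$ be the symmetric Hadamard matrix of [2]. Its first row and column are all ones, and its other entries are $\mathbf H(k,t)=(-1)^{d_{k+t-2}}$ for a binary $m$-sequence $(d_i)$ of period $N-1$.

### 2.2 Prior works

Relative entropy was used as a security measure for CS encryption by Bianchi and Magli [3] and by Bianchi, Bioglio, and Magli [4]. Yu treated circulant matrices in [5] and partial unitary matrices in [2]. In a related cryptosystem [6], the covariance matrices are multiples of the identity, so the Hellinger distance can be evaluated directly.

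The only proof of Theorem 1 of [2] that we know is the sketch given there. It has five steps:

1. Compute the covariance matrix, following Lemma 1 of [5].
2. Find and order the eigenvalues of an auxiliary $N\times N$ matrix.
3. Pass to an $M\times M$ principal submatrix by repeated interlacing, and bound the extreme eigenvalues by the Cauchy-Schwarz inequality.
4. Apply a trace inequality, Lemma 3 of [5], that pairs the two spectra in opposite orders.
5. Maximize a scalar function, again by reference to [5].

The Hellinger argument of [2] additionally uses the Weyl and Kantorovich inequalities and the inequalities between the arithmetic, geometric, and harmonic means.

It is classical that divergences between centered Gaussians depend only on the eigenvalues of $\mathbf C_2^{-1}\mathbf C_1$, where $\mathbf C_1$ and $\mathbf C_2$ are the covariances. This goes back at least to Ali and Silvey [7]; see also [8, 9]. The closest general estimate we know is Proposition 1 of Daskalakis, Dellaportas, and Panos [10]. When each covariance is at most $\tau$ times the other, it bounds the relative entropy by $M(\tau-1)$, which is weaker than the bound considered here.

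### 2.3 Summary of contributions

We replace steps 1–3 by the variance of one scalar random variable, remove step 4, and do step 5 by a termwise comparison of power series. The Cauchy-Schwarz estimate, the parameter $\tau$, and the function $z-1-\log z$ come from [2], and the use of $\mathbf C_2^{-1}\mathbf C_1$ is the classical idea just described. Our contribution is the short self-contained proof that results, together with the corrected Hellinger bound and its equality cases. The key recovery analysis of [2] is a separate topic and is not treated here.

## 3 Mathematical model

### 3.1 CS encryption

**Definition 1** *Let $\mathbf U_1,\mathbf U_2\in\mathbb R^{N\times N}$ satisfy $\mathbf U_i\mathbf U_i^T=N\mathbf I$, and let $\mathbf R_\Omega$ select $M$ distinct rows indexed by $\Omega$. The ciphertext of $\mathbf x\in\mathbb R^N$ is*

$$
\mathbf r=\frac1{\sqrt{MN}}\,\mathbf R_\Omega\mathbf U_1\,\mathrm{diag}(\mathbf s)\,\mathbf U_2\mathbf x+\mathbf n, \tag{1}
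$$

*where the keystream $\mathbf s$ is uniform on $\{-1,+1\}^N$ and the noise $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, $\sigma>0$, is independent of $\mathbf s$.*

The set $\Omega$ is public, so we regard it as fixed. Our upper bounds hold for every $\Omega$. In [2], the entries of $\mathbf U_1$ also have unit magnitude, which we do not need.

### 3.2 Gaussian ciphertext model

For plaintexts $\mathbf x_1$ and $\mathbf x_2$, the ciphertext has mean zero and covariance $\mathbf C_h=\mathbb E[\mathbf r\mathbf r^T\mid\mathbf x_h]$, $h=1,2$. As in [2], we model its distribution by $p_h=\mathcal N(\mathbf 0,\mathbf C_h)$. The quantities bounded there, in equations (3) and (6), are

$$
D(p_1\|p_2)=\frac12\left[\log\frac{|\mathbf C_2|}{|\mathbf C_1|}+\mathrm{tr}\left(\mathbf C_2^{-1}\mathbf C_1\right)-M\right], \tag{2}
$$

$$
d_{\mathrm H}(p_1,p_2)=\sqrt{1-\frac{|\mathbf C_1|^{1/4}\,|\mathbf C_2|^{1/4}}{\left|\tfrac12(\mathbf C_1+\mathbf C_2)\right|^{1/2}}}. \tag{3}
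$$

All our results concern these Gaussian distributions. We make no claim about the error of the Gaussian approximation.

## 4 Security analysis

For a sparsity level $K$ and an energy level $\mathcal E_x>0$, define the plaintext-to-noise power ratio (PNR) and the parameter $\tau$ by

$$
\mathrm{PNR}=\frac{\mathcal E_x}{M\sigma^2},\qquad \tau=K\mu^2(\mathbf U_2)\cdot\mathrm{PNR}+1 .
$$

### 4.1 Relative entropy

The following is Theorem 1 of [2], with the condition $\|\mathbf x_h\|^2=\mathcal E_x$ relaxed to an inequality.

**Theorem 1** *In the model of Section 3, let $\mathbf x_1$ and $\mathbf x_2$ each have at most $K$ nonzero entries and satisfy $\|\mathbf x_h\|^2\le\mathcal E_x$. Then*

$$
D(p_1\|p_2)\le\frac M2\Big(K\mu^2(\mathbf U_2)\cdot\mathrm{PNR}-\log\big(K\mu^2(\mathbf U_2)\cdot\mathrm{PNR}+1\big)\Big). \tag{4}
$$

*Proof* Given in the Appendices. □

**Remark 1** *Under the relaxed energy condition, (4) can be an equality. Take $K=1$, $\mathbf U_2=\mathbf W$, $\mathbf x_1=\sqrt{\mathcal E_x}\,\mathbf e_0$, and $\mathbf x_2=\mathbf 0$. Then $\mathbf C_1=\tau\sigma^2\mathbf I$ and $\mathbf C_2=\sigma^2\mathbf I$.*

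### 4.2 Hellinger distance

**Theorem 2** *Under the assumptions of Theorem 1,*

$$
d_{\mathrm H}(p_1,p_2)\le\sqrt{1-\left(\frac{2\sqrt\tau}{\tau+1}\right)^{M/2}}. \tag{5}
$$

*Proof* Given in the Appendices. □

The right-hand sides of (4) and (5) increase with $\tau\ge1$. This gives Corollary 1 of [2] and a corrected form of its Corollary 2.

**Corollary 1** *Under the assumptions of Theorem 1, let $N=2^n$ and $K\le cM/n^2$ for a constant $c$. Then (4) and (5) remain valid with $K$ replaced by $cM/n^2$, including in the definition of $\tau$.*

Theorem 2 of [2] asserts (5) for plaintexts of equal energy with $M/4$ in place of $M/2$. Since $2\sqrt\tau/(\tau+1)<1$, that assertion is stronger than (5). We do not prove it, because the next result shows that it is false.

**Proposition 1** *Let $N=2^n\ge4$, $K=2$, $\mathbf U_1=\mathbf H$, and $\mathrm{PNR}>0$. In each of the following cases, there are two 2-sparse plaintexts of energy exactly $\mathcal E_x$ for which (5) is an equality:*

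1. *$\mathbf U_2=\mathbf H$, $M=2$, and $\Omega$ is arbitrary.*
2. *$\mathbf U_2=\mathbf H$, $M$ is any even number with $2\le M\le N$, and $\Omega$ is suitably chosen.*
3. *$\mathbf U_2=\mathbf W$ and $M=N$.*

*In these cases, (5) fails if $M/2$ is replaced by any smaller exponent.*

*Proof* Given in the Appendices. □

**Remark 2** *The exponent $M/4$ arises in the last display of the proof of Theorem 2 in [2]. There, $\big(4/(\tau+\tau^{-1}+2)\big)^M$ is rewritten as $\big(2\sqrt\tau/(\tau+1)\big)^{M/2}$, whereas it equals $\big(2\sqrt\tau/(\tau+1)\big)^{2M}$. Once this is repaired, that argument yields (5) with the exponent $M$. Theorem 2 above therefore improves on what that argument establishes.*

## 5 Numerical example

Take case 1 of Proposition 1 with $\mathrm{PNR}=4$, so that $\tau=9$. For every $N=2^n\ge4$ and every two-element set $\Omega$, the construction gives

$$
\mathbf C_1=\sigma^2\begin{pmatrix}5&4\\4&5\end{pmatrix},\qquad
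\mathbf C_2=\sigma^2\begin{pmatrix}5&-4\\-4&5\end{pmatrix}.
$$

By (2), the relative entropy is $32/9\approx3.56$, below the bound $8-\log9\approx5.80$ of (4). By (3), $d_{\mathrm H}^2=1-3/5=0.4$, which meets (5) exactly. The exponent $M/4$ would require $d_{\mathrm H}^2\le1-\sqrt{3/5}\approx0.225$.

## 6 Conclusions

In the Gaussian ciphertext model, the relative entropy bound of [2] follows from a single fact: the ciphertext variances of two admissible plaintexts differ by a factor of at most $\tau$ in every direction. The same fact gives a Hellinger bound with the exponent $M/2$, which cannot be lowered in general.

## Appendices

### Proof of Theorem 1

Let $\mathbf u\in\mathbb R^M$ be a unit vector. Then $\mathbf w=N^{-1/2}\mathbf U_1^T\mathbf R_\Omega^T\mathbf u$ is also a unit vector. With $\widehat{\mathbf x}=\mathbf U_2\mathbf x_h$, equation (1) gives $\mathbf u^T\mathbf r=M^{-1/2}\sum_k w_k\widehat x_ks_k+\mathbf u^T\mathbf n$. The summands are independent and centered, so their variances add:

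$$
\mathbf u^T\mathbf C_h\mathbf u=\sigma^2+\frac1M\sum_{k=0}^{N-1}w_k^2\,\widehat x_k^{\,2}. \tag{6}
$$

The Cauchy-Schwarz inequality on the support of $\mathbf x_h$ gives $\widehat x_k^{\,2}\le K\mu^2(\mathbf U_2)\mathcal E_x=M\sigma^2(\tau-1)$. Hence

$$
\sigma^2\le\mathbf u^T\mathbf C_h\mathbf u\le\tau\sigma^2,\qquad h=1,2. \tag{7}
$$

The matrix $\mathbf C_2^{-1}\mathbf C_1$ is similar to the positive definite matrix $\mathbf C_2^{-1/2}\mathbf C_1\mathbf C_2^{-1/2}$, so we may write its eigenvalues as $e^{y_1},\dots,e^{y_M}$ with $y_t$ real. A unit eigenvector $\mathbf u$ satisfies $\mathbf C_1\mathbf u=e^{y_t}\mathbf C_2\mathbf u$. Thus $e^{y_t}=\mathbf u^T\mathbf C_1\mathbf u/\mathbf u^T\mathbf C_2\mathbf u$, and (7) gives $|y_t|\le\log\tau$. By (2),

$$
2D(p_1\|p_2)=\sum_{t=1}^M\left(e^{y_t}-1-y_t\right)=\sum_{t=1}^M\sum_{j\ge2}\frac{y_t^{\,j}}{j!}\le M\sum_{j\ge2}\frac{(\log\tau)^j}{j!}=M(\tau-1-\log\tau),
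$$

which is (4). □

### Proof of Theorem 2

Divide the numerator and the denominator of the fraction in (3) by $|\mathbf C_2|^{1/2}$. With the same numbers $|y_t|\le\log\tau$,

$$
1-d_{\mathrm H}^2(p_1,p_2)=\prod_{t=1}^M\left(\frac{2e^{y_t/2}}{1+e^{y_t}}\right)^{1/2}=\prod_{t=1}^M\left(\cosh\frac{y_t}2\right)^{-1/2}\ge\left(\cosh\frac{\log\tau}2\right)^{-M/2}=\left(\frac{2\sqrt\tau}{\tau+1}\right)^{M/2}.
$$

This is (5). Equality holds exactly when $|y_t|=\log\tau$ for all $t$. □

### Proof of Proposition 1

In all three cases $\mathbf U_2$ has entries $\pm1$, so $\tau=1+2\,\mathrm{PNR}$. For indices $a\ne b$, set

$$
\mathbf x_{1,2}=\sqrt{\mathcal E_x/2}\,(\mathbf e_a\pm\mathbf e_b),\qquad g_k=\mathbf U_2(k,a)\,\mathbf U_2(k,b)\in\{-1,+1\}.
$$

Then $\widehat x_k^{\,2}=\mathcal E_x(1\pm g_k)$, and (6) yields

$$
\mathbf C_{1,2}=\sigma^2\big((1+\mathrm{PNR})\,\mathbf I\pm\mathrm{PNR}\cdot\mathbf G\big),\qquad
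\mathbf G=\frac1N\,\mathbf R_\Omega\mathbf H\,\mathrm{diag}(\mathbf g)\,\mathbf H^T\mathbf R_\Omega^T .
$$

Suppose that the symmetric matrix $\mathbf G$ has only the eigenvalues $\pm1$. On each of its eigenspaces, one of $\mathbf C_1,\mathbf C_2$ acts as $\tau\sigma^2$ and the other as $\sigma^2$. Hence $|y_t|=\log\tau$ for all $t$, and (5) is an equality. It remains to check this property of $\mathbf G$.

In case 3, $\mathbf R_\Omega\mathbf H/\sqrt N$ is orthogonal, so $\mathbf G$ is similar to $\mathrm{diag}(\mathbf g)$.

In cases 1 and 2, $\mathbf g$ is the entrywise product of rows $a$ and $b$ of the symmetric matrix $\mathbf H$. The modulo-2 sum of two distinct cyclic shifts of an $m$-sequence is another cyclic shift [11], so the rows of $\mathbf H$ are closed under entrywise products. Since $g_k^2=1$ and $\mathbf g$ is not the all-one row, multiplication by $\mathbf g$ interchanges the rows in $N/2$ pairs, one of which is $\{a,b\}$.

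In case 2, let $\Omega$ be a union of $M/2$ of these pairs. In case 1, choose $\{a,b\}=\Omega$. In both cases $\mathbf R_\Omega\mathbf H\,\mathrm{diag}(\mathbf g)=\mathbf P\mathbf R_\Omega\mathbf H$, where $\mathbf P$ is the permutation matrix that swaps the two members of each pair. Therefore $\mathbf G=\mathbf P$, and $\mathbf P^2=\mathbf I$.

The last assertion of the proposition follows from $0<2\sqrt\tau/(\tau+1)<1$. □
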